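# A short proof of asymptotic normality in weighted low–rank approximation with application to the logistic model

Claude

*Autonomous unpublished manuscript*

***Abstract*— A matrix of fixed size and known rank is observed with independent Gaussian errors whose known precisions, divided by $n$, have positive limits. A theorem of Ispány et al. states that the maximum likelihood estimator is asymptotically normal in any proper parametrization, that is, in regular local coordinates. This paper derives the theorem from one comparison of likelihoods and the Pythagorean identity. The proof needs no preliminary consistency result, likelihood equation or central limit theorem. The same comparison gives the conjectured analogue for the logistic model when the numbers of trials, divided by $n$, have positive limits.**

***Index Terms*— Weighted low–rank approximation; Maximum likelihood; Asymptotic normality; Fisher information; Coupling; Logistic loss**

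## I. INTRODUCTION

Fitting a low–rank matrix to noisy data is a basic task of statistics and machine learning. If the entries are measured with unequal precisions, then maximum likelihood leads to a weighted least squares problem. Gabriel and Zamir [4] and later Srebro and Jaakkola [11] studied this problem, which may have several local minima and is in general not solved by the singular value decomposition (SVD).

Ispány, Michaletzky, Reiczigel, Tusnády, Tusnády and Varga [6, Theorem 1] stated that the resulting estimator is asymptotically normal as the precisions grow. For the proof they referred to Section 5.5 of van der Vaart [12]. The main theorem of that section concerns i.i.d. samples, assumes consistency, and rests on empirical process bounds. Among related results, Shapiro [10] treated general overparametrized models. Vu et al. [13] gave perturbation expansions of the truncated SVD, which is the unweighted estimator. Bastani [1] studied symmetric matrix sensing with convex losses by Riemannian geometry.

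The shortest earlier routes to the theorem that we know come from minimum distance estimation. Newey and McFadden [8, Theorem 3.2] start from consistency, expand the first order condition by the mean value theorem, and invert a random matrix. Pakes and Pollard [9, Theorem 3.3] also start from consistency. They obtain the rate $n^{-1/2}$ by comparing the estimator with the true parameter, and then compare it with the minimizer of a linearized criterion. Birch [2] had earlier treated multinomial models assuming differentiability only at the true parameter.

Our main purpose is to show that, in the Gaussian model, the last of these comparisons suffices by itself. We generate all the data matrices from one noise matrix and fix its value. A single inequality between real numbers then shows both that the rescaled estimator is bounded and that it converges. Its limit is a linear function of the noise, so it is exactly normal.

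The ingredients are classical. The comparison point and the Pythagorean step are those of [9], which is the closest earlier argument. The tangent approximation of a model goes back at least to Chernoff [3]. Fixing the noise is an explicit case of almost sure representation, which Kim and Pollard [7], among others, applied to maximizers. Our contribution is to arrange these ideas so that the preliminary stages and the stochastic remainders disappear. As an application we prove the logistic analogue conjectured in Section IV of [6].

Section II discusses parametrizations and Section III describes the Gaussian model. Section IV states the theorem and compares its proof with the earlier ones. Section V treats the logistic model. All proofs are collected in the Appendix, where the proof of Theorem 1 comes first and uses none of the lemmas.

**Notation**

The integers $1\le K\le\min\{I,J\}$ are fixed, and $d:=(I+J-K)K$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm of vectors, and for the Frobenius ones of matrices. The entry–wise product is denoted by $B\circ C$ and the entry–wise power by $B^{\circ\alpha}$. Scalar functions act on matrices entry by entry. For a matrix $W$ with positive entries, $\|B\|_W:=\|W^{\circ1/2}\circ B\|$. The adjoint of a linear mapping $\mathcal A$ is $\mathcal A^\top$.

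## II. PROPER PARAMETRIZATIONS

Let $M_0=UV^\top\in\mathbb R^{I\times J}$ be the true matrix, of rank $K$. A parametrization is a mapping $t\mapsto M(t)$ from a set $\Theta\subset\mathbb R^d$ to the matrices of rank at most $K$, with $M(\theta)=M_0$ at an interior point $\theta$ of $\Theta$.

In [6] the word *proper* is used, without a formal definition, for a system of $d$ coordinates on the matrices of rank $K$. We need only two properties of such a system. We call a parametrization *proper* if $M$ has a derivative $\dot M:\mathbb R^d\to\mathbb R^{I\times J}$ at $\theta$, and there are $\gamma,\delta>0$ such that

$$\|t-\theta\|\le\gamma\|M(t)-M_0\|\quad\text{whenever}\quad\|M(t)-M_0\|\le\delta. \tag{1}$$

This covers both customary meanings of a regular coordinate system.

*Lemma 1:* A parametrization that is differentiable at $\theta$ is proper in each of the following cases.

(a) There is a mapping $\varphi$, defined near $M_0$ and differentiable at $M_0$, such that $\varphi(M(t))=t$ whenever $M(t)$ is near $M_0$.

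(b) The derivative $\dot M$ is injective, and $M(t)\to M_0$ implies $t\to\theta$.

In particular, every smooth chart of the manifold of rank $K$ matrices is proper. Some condition of this kind is necessary. For $I=J=K=1$ the mapping $M(t)=1+t^3$ is smooth and one–to–one, but its Fisher information vanishes at $\theta=0$.

A proper parametrization exists at every $M_0$ of rank $K$. Permute the rows and columns so that the upper left $K\times K$ block of $M_0$ is invertible. By block elimination, a matrix $B$ with invertible block $B_{11}$ has rank $K+\mathsf{rank}(B_{22}-B_{21}B_{11}^{-1}B_{12})$. Hence all matrices of rank at most $K$ near $M_0$ are of the form

$$M(t)=\begin{bmatrix}B_{11}&B_{12}\\ B_{21}&B_{21}B_{11}^{-1}B_{12}\end{bmatrix},\qquad t=(B_{11},B_{12},B_{21})\in\mathbb R^d. \tag{2}$$

This mapping is smooth. It satisfies (1) with $\gamma=1$, because the coordinates of $t$ are entries of $M(t)$.

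The parametrization proposed in Section II of [6] has the form

$$M=\begin{bmatrix}P\\ Q\end{bmatrix}O\,[P^\top\ R^\top],$$

where $(P,O)$ is described by $K^2$ coordinates for the invertible block $M_{11}=POP^\top$. Take any smooth chart for this block on which $P$ and $O$ are smooth. The remaining coordinates $Q=M_{21}(OP^\top)^{-1}$ and $R^\top=(PO)^{-1}M_{12}$ are then smooth functions of $M$, so case (a) applies. For $K=1$ we simply have $O=\pm1$ and $P=|m_{11}|^{1/2}$.

## III. STOCHASTIC MODEL

For each $n\in\mathbb N$ we observe

$$D_n=M_0+E_n. \tag{3}$$

The entries of $E_n$ are independent centered normal variables. Their reciprocal variances form the known precision matrix $W_n$. Up to an additive constant, the loglikelihood of a matrix $B$ is

$$\ell_n(B)=-\tfrac12\|D_n-B\|_{W_n}^2.$$

A maximum likelihood estimator $\widehat\theta_n$ is a measurable function of $D_n$ that maximizes $\ell_n(M(t))$ over $\Theta$. The maximizer need not be unique, and the maximization may fail on events whose probabilities tend to zero.

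The score at $\theta$ in the direction $x\in\mathbb R^d$ is $\langle W_n\circ E_n,\dot Mx\rangle$, and its variance is $\|\dot Mx\|^2_{W_n}$. Therefore the Fisher information belonging to a precision matrix $W$ is

$$\mathcal F(\theta)=\mathcal A^\top\mathcal A,\qquad\text{where}\quad\mathcal Ax:=S\circ\dot Mx,\quad S:=W^{\circ1/2}. \tag{4}$$

## IV. ASYMPTOTIC INFERENCE

The following is Theorem 1 of [6].

*Theorem 1:* Let $D_n$ follow model (3), and let $n^{-1}W_n\to W$, where all entries of $W$ are positive. Then in any proper parametrization $\mathcal F(\theta)$ is positive definite, and every sequence of maximum likelihood estimators satisfies

$$\sqrt n\,(\widehat\theta_n-\theta)\to\mathcal N\big(0,\mathcal F^{-1}(\theta)\big)\quad\text{in distribution.}$$

The table lists the steps that the arguments of [8] and [9] take when applied to this theorem and that our proof omits. Those arguments were designed for more general problems.

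| Step | [8] | [9] | This paper |
|---|---|---|---|
| Preliminary proof of consistency | yes | yes | no |
| Separate comparison for the rate $n^{-1/2}$ | no | yes | no |
| First order condition, derivatives away from $\theta$ | yes | no | no |
| Inversion of a random matrix | yes | no | no |
| Stochastic remainder terms | yes | yes | no |

The description of the null space of the Fisher information in [6, Lemma 1] is not needed either, since positive definiteness follows directly from (1).

## V. APPLICATION TO THE LOGISTIC MODEL

Let $g(a):=(1+e^{-a})^{-1}$. In the logistic low–rank model of [6],

$$D_n\sim\mathsf{Bi}(N_n,g(M_0)). \tag{5}$$

That is, the entries of $D_n$ are independent binomial variables, with numbers of trials given by $N_n$ and success probabilities given by $g(M_0)$. Up to an additive constant, the loglikelihood is

$$\ell_n(B)=\langle D_n,B\rangle-\langle N_n,\ln(1+\exp B)\rangle.$$

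Maximum likelihood estimators are defined as in Section III.

*Theorem 2:* Let $D_n$ follow model (5), and let $n^{-1}N_n\to N$, where all entries of $N$ are positive. Then in any proper parametrization the conclusions of Theorem 1 hold, with $W:=N\circ g'(M_0)$ in (4).

This result is also within reach of classical methods such as those of [2]. We include it to show that our argument is not tied to Gaussian errors. The additional tools are the de Moivre–Laplace theorem, the quantile transformation, and a standard convexity argument, see Hjort and Pollard [5].

The last statement shows that the estimators exist. It also shows that one may maximize over all matrices of rank at most $K$ instead of over one chart.

*Lemma 2:* Assume the conditions of Theorem 1 or Theorem 2. Suppose that $M(\Theta)$ contains all matrices of rank at most $K$ near $M_0$, as it does in (2). Then, with probability tending to one, $\ell_n$ attains its maximum over the matrices of rank at most $K$, and all maximizers lie in $M(\Theta)$.

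## VI. APPENDIX

**Proof of Theorem 1.** Putting $t=\theta+\varepsilon x$ in (1) and letting $\varepsilon\to0$ gives $\|x\|\le\gamma\|\dot Mx\|$. Thus $\mathcal A$ is injective and $\mathcal F:=\mathcal A^\top\mathcal A$ is positive definite.

Only the law of each $D_n$ matters, so we may take $D_n=M_0+W_n^{\circ-1/2}\circ Z$ with one matrix $Z$ of independent standard normal entries. The vector $h:=\mathcal F^{-1}\mathcal A^\top Z$ has law $\mathcal N(0,\mathcal F^{-1})$. It is therefore enough to show that $h_n:=\sqrt n(\widehat\theta_n-\theta)\to h$ for each fixed value of $Z$.

Put $S_n:=(W_n/n)^{\circ1/2}$ and, for large $n$,

$$X_n:=\sqrt n\,\big(M(\widehat\theta_n)-M_0\big),\qquad Y_n:=\sqrt n\,\big(M(\theta+h/\sqrt n)-M_0\big).$$

Then $S_n\to S$ and $Y_n\to\dot Mh$. The likelihood at $\widehat\theta_n$ is at least the likelihood at $\theta+h/\sqrt n$, that is,

$$\|Z-S_n\circ X_n\|\le\|Z-S_n\circ Y_n\|\to\|Z-\mathcal Ah\|. \tag{6}$$

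Hence $X_n$ is bounded, and by (1) so is $h_n$. Differentiability at $\theta$ now gives $X_n=\dot Mh_n+o(1)$, so the left side of (6) equals $\|Z-\mathcal Ah_n\|+o(1)$. Since $\mathcal A^\top(Z-\mathcal Ah)=0$, the Pythagorean identity and (6) yield

$$\|\mathcal A(h_n-h)\|^2=\|Z-\mathcal Ah_n\|^2-\|Z-\mathcal Ah\|^2\le o(1). \tag{7}$$

As $\mathcal A$ is injective, $h_n\to h$.

If the maximization may fail on events of vanishing probability, apply the argument along those $n$ for which it succeeds. Then $h_n\to h$ in probability, which suffices. ∎

**Proof of Lemma 1.** In case (a), as $M(t)\to M_0$ we have

$$\|t-\theta\|=\|\varphi(M(t))-\varphi(M_0)\|=O(\|M(t)-M_0\|).$$

In case (b), choose $\kappa>0$ such that $\|\dot Mx\|\ge2\kappa\|x\|$ for all $x$. By differentiability, $\|M(t)-M_0\|\ge\kappa\|t-\theta\|$ in a neighborhood of $\theta$. By assumption, $t$ lies in this neighborhood once $M(t)$ is close enough to $M_0$. ∎

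**Proof of Theorem 2.** Positive definiteness follows as before. By the de Moivre–Laplace theorem, the entries of

$$Z_n:=n^{-1/2}S^{\circ-1}\circ\big(D_n-N_n\circ g(M_0)\big)$$

converge in distribution to the standard normal law, whose distribution function we denote by $\Phi$. Let $Z=(z_{ij})$ have independent standard normal entries, and generate the $(i,j)$ entry of $D_n$ by applying its quantile function to $\Phi(z_{ij})$. Convergence in distribution implies convergence of the quantile functions at every continuity point of the limiting quantile function [12, Lemma 21.2]. Hence $Z_n\to Z$ for every value of $Z$.

Fix $Z$, define $h,h_n,X_n,Y_n$ as in the proof of Theorem 1, and consider the convex function

$$q_n(X):=\|Z\|^2+2\ell_n(M_0)-2\ell_n(M_0+X/\sqrt n).$$

The function $\ln(1+e^a)$ has derivative $g$ and a bounded third derivative. Taylor's formula therefore gives

$$q_n(X)=\|Z\|^2-2\langle Z_n,S\circ X\rangle+\big\langle n^{-1}N_n\circ g'(M_0),X\circ X\big\rangle+O\big(n^{-1/2}\|X\|^3\big).$$

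Thus $q_n(X)\to q(X):=\|Z-S\circ X\|^2$ uniformly on bounded sets. In place of (6) we have

$$q_n(X_n)\le q_n(Y_n)\to q(\dot Mh)=\|Z-\mathcal Ah\|^2. \tag{8}$$

Choose $\rho>\|\dot Mh\|$ so large that $q\ge q(\dot Mh)+1$ on the sphere $\|X\|=\rho$. For large $n$, the point $Y_n$ lies inside this sphere, and $q_n>q_n(Y_n)$ on the sphere. The convex set $\{X:q_n(X)\le q_n(Y_n)\}$ contains $Y_n$ and misses the sphere, so it lies inside it.

In particular $X_n$ is bounded. As before, $h_n$ is bounded by (1), and $X_n=\dot Mh_n+o(1)$. Hence $q_n(X_n)=\|Z-\mathcal Ah_n\|^2+o(1)$, so (8) gives (7) and $h_n\to h$. Events on which the maximization fails are handled as in Theorem 1. ∎

**Proof of Lemma 2.** Use the representation of the data from the corresponding proof, and fix $Z$. For large $n$, consider the matrices $B$ of rank at most $K$ with

$$\ell_n(B)\ge\ell_n(M_0+Y_n/\sqrt n).$$

They form a nonempty closed set. On this set $\sqrt n\,\|B-M_0\|$ is bounded uniformly in $n$. In the Gaussian model this follows from (6) with $\sqrt n(B-M_0)$ in place of $X_n$. In the logistic model $\rho$ is such a bound.

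By compactness the maximum is attained, and all maximizers lie within $O(n^{-1/2})$ of $M_0$, hence in $M(\Theta)$ for large $n$. For each $Z$ the assertion thus holds for all sufficiently large $n$, so its probability tends to one. ∎
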